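\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\So}{\mathbf S}
\newcommand{\Z}{\mathbf Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nonergodic convergence of inertial proximal splitting for monotone bilevel equilibria in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inertial proximal splitting algorithm of Balhag, Mazgouri, Riahi and Th\'era for bilevel equilibrium problems whose two bifunctions are merely monotone. Their main theorem asserts weak convergence for square summable step sizes. We show that it fails for every such choice, and we prove convergence of the same algorithm, without averaging, for suitable steps that are \emph{not} square summable. In this regime, convergent parameter choices exist if and only if the problem has a multiplier of least norm, as it does when its solution set is bounded. For semialgebraic problems with such a multiplier, the nonincreasing vanishing steps that always work are exactly those in $\bigcap_{r>2}\ell^r\setminus\ell^2$; the only admissible power is $n^{-1/2}$. The bound on the inertia rises from $(\sqrt3-1)/4$ to $\sqrt5-2$. We also show that a reflected variant of the same cost converges weakly with no additional assumption on the problem.
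\end{abstract}

\noindent\textbf{AMS classification:} 90C33; 49J40; 47H05; 65K15.

\section{Introduction}
Let $\K$ be a nonempty closed convex subset of a real Hilbert space $\Hi$, and let $f,g:\K\times\K\to\R$ be monotone bifunctions. The bilevel equilibrium problem asks for $\bar x\in\So_f$ such that
\begin{equation*}\tag{$\mathbf{BEP}$}
g(\bar x,y)\ge0,\quad\forall y\in\So_f,
\end{equation*}
where $\So_f=\{u\in\K: f(u,y)\ge0,\ \forall y\in\K\}$. Its solution set is denoted by $\So$. Hierarchical minimization is a special case. So is a zero-sum game played over the solutions of a first problem, and there $g$ is in general neither strongly monotone nor derived from an objective function.

Proximal methods for $\mathbf{(BEP)}$ use either the resolvent of $\beta_nf+g$, as in \cite{BMT,CR}, or the two resolvents separately. The second approach goes back to Passty \cite{Pa}. It was combined with penalization by Attouch, Czarnecki and Peypouquet \cite{ACP} (see also \cite{BB}) and carried over to bifunctions by Chbani and Riahi \cite{CR}. Balhag, Mazgouri, Riahi and Th\'era \cite{BMRT} added inertia and arrived at the following scheme, a relaxed version of which is studied in \cite{MRT}.

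\medskip\hrule\medskip
\noindent\textbf{Algorithm:} Inertial Proximal Splitting Algorithm \textbf{(IPSA)}
\medskip\hrule\medskip
\noindent\textbf{Initialization:} Fix $x_0,x_1\in\K$ and parameters $\lambda_n>0$, $\beta_n>0$, $\alpha_n\in[0,1]$.

\noindent\textbf{Iterative step:} For $n\ge1$, compute
\begin{equation}\label{algo}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_{n+1}=J^g_{\lambda_n}(y_n),\qquad x_{n+1}=J^{\beta_nf}_{\lambda_n}(z_{n+1}).
\end{equation}
\hrule\medskip

According to \cite[Theorem 3.3]{BMRT}, $\{x_n\}$ converges weakly to a point of $\So$ if the geometric condition \eqref{fitz} below holds, $\{\alpha_n\}$ is nondecreasing with $\sup_n\alpha_n<\frac{\sqrt3-1}{4}$, and
\[
\{\lambda_n\}\in\ell^2\setminus\ell^1,\qquad\liminf_{n\to+\infty}\lambda_n\beta_n>0.
\]
This statement is not correct. Its proof obtains $\liminf_n g(u,z_{n+1})\le0$ for $u\in\So_f$, but this lower limit need not be reached along the subsequence that defines a given cluster point. A rotation of the plane is a counterexample for every admissible choice of parameters (Example \ref{ex1}).

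The established theory for steps in $\ell^2\setminus\ell^1$ gives weak convergence of \emph{averages}. Convergence of the iterates requires more, such as a strongly monotone or subdifferential upper level \cite{ACP,BB,Pa}. Recent work on other schemes shows the same division. The iterates converge weakly in \cite{BCH}, where the upper level is a minimization problem. For a monotone upper level, \cite{BCCH} proves weak convergence of averages, and \cite{QSP} supplements an ergodic theorem with strong convergence driven by an added Tikhonov term.

For a single maximally monotone operator, Br\'ezis and Lions \cite{BL} proved that the proximal iterates converge weakly when $\sum\lambda_n^2=+\infty$. The obstacle to a similar theorem for \eqref{algo} is that splitting creates an error of order $\lambda_n^2$ at each step, which is why square summability is usually imposed. We show that this error has an asymptotically favorable sign, once it is averaged over blocks of iterations and measured from a solution whose multiplier has least norm. To our knowledge, this yields the first theorems of Br\'ezis--Lions type for this splitting, even without inertia.

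The paper is organized as follows. Section 2 introduces the set $\So_*\subseteq\So$ of solutions having a multiplier of least norm. In Section 3 we take steps $\lambda_n\downarrow0$ outside $\ell^2$ and inertia below $\sqrt5-2$.
\begin{itemize}
\item Subsection 3.1 proves weak convergence to a point of $\So_*$ when $\sum\lambda_n^2$ diverges slowly enough (Theorem \ref{weak}). Suitable parameters exist whenever $\So_*\neq\emptyset$ (Corollary \ref{exist}), and only then (Theorem \ref{bounded}). The latter theorem also treats bounded iterates with no restriction on the speed of divergence.
\item Subsection 3.2 shows that $\lambda_n=n^{-1/2}$ serves all semialgebraic problems with $\So_*\ne\emptyset$, and that the geometric condition can then be dropped (Theorem \ref{sa}).
\item Subsection 3.3 obtains the conclusion announced in \cite{BMRT} on every problem considered there, for a reflected variant with a constant step and inertia below $1/3$ (Theorem \ref{dr}).
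\end{itemize}
Section 4 shows that the range of steps in Theorem \ref{sa} is exact. Two technical lemmas are placed in the Appendix.

\section{Notations and background}
\begin{definition}
A bifunction $h:\K\times\K\to\R$ is called
\begin{itemize}
\item[(i)] \emph{monotone} if $h(x,y)+h(y,x)\le0$ for all $x,y\in\K$;
\item[(ii)] \emph{upper hemicontinuous} if $\limsup_{t\downarrow0}h(x+t(z-x),y)\le h(x,y)$ for all $x,y,z\in\K$;
\item[(iii)] an \emph{equilibrium bifunction} if $h(x,x)=0$ and $h(x,\cdot)$ is convex and lower semicontinuous for all $x\in\K$.
\end{itemize}
\end{definition}

Both $f$ and $g$ are supposed to have these three properties. For such a bifunction $h$ and $x\in\K$, the associated monotone operator and the Fitzpatrick transform are
\[
A^h(x)=\{q\in\Hi: h(x,y)\ge\ip q{y-x},\ \forall y\in\K\},\qquad
\F_h(x,q)=\sup_{y\in\K}\{\ip qy+h(y,x)\}.
\]
We write $N_X$ and $\sigma_X$ for the normal cone and the support function of a set $X$, and $[t]_+=\max\{t,0\}$. Three classical facts will be used.
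\begin{itemize}
\item \emph{Minty's lemma} \cite{BO}. If $X\subseteq\K$ is closed and convex and $u\in X$, then $h(u,\cdot)\ge0$ on $X$ if and only if $h(\cdot,u)\le0$ on $X$. In particular, $\So_f$ is closed and convex.
\item \emph{Resolvents} \cite{BO,CH}. For $\lambda>0$ and $y\in\Hi$, there is a unique $z=J^h_\lambda(y)\in\K$ with $y-z\in\lambda A^h(z)$. The map $J^h_\lambda$ is nonexpansive.
\item \emph{Opial's argument} \cite{Op}. If $\lim_n\|x_n-u\|$ exists for all $u\in X$, then at most one weak cluster point of $\{x_n\}$ lies in $X$.
\end{itemize}

\subsection{Multipliers and a gap function}
We call $p$ a \emph{multiplier} at $u$ if $(u,p)$ belongs to
\[
\Z=\{(u,p): u\in\So_f,\ p\in N_{\So_f}(u),\ -p\in A^g(u)\}.
\]
In that case $u\in\So$. For $\xi=(x,z,q,p)\in\K^2\times\Hi^2$, put
\[
\Phi(\xi)=\F_g(z,q)+\sigma_{\So_f}(p),\qquad \psi(x)=\sup_{y\in\K}\frac{f(y,x)}{1+\|y\|},
\]
\[
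\Gamma(\xi)=\max\{\|x-z\|,\ \|q+p\|,\ \Phi(\xi),\ \psi(x)\}.
\]
These three functions are convex and lower semicontinuous, hence weakly lower semicontinuous.

\begin{lemma}\label{gap}
\begin{itemize}
\item[(i)] $\Gamma(\xi)=0$ if and only if $\xi=(u,u,-p,p)$ with $(u,p)\in\Z$. In particular, $\Z$ is closed and convex.
\item[(ii)] If $q\in A^g(z)$ and $p\in\beta A^f(x)$ with $\beta>0$, then
\begin{equation}\label{point}
\F_g(z,q)\le\ip qz,\qquad \beta f(y,x)\le\ip p{x-y}\ \ (y\in\K),\qquad \sigma_{\So_f}(p)\le\ip px.
\end{equation}
Hence $\Gamma\to0$ along any bounded sequence of such quadruples for which $x-z\to0$, $q+p\to0$ and $\beta\to+\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
The first two inequalities in \eqref{point} follow from monotonicity. The third follows from the second, since $f(y,x)\ge0$ for $y\in\So_f$. They give $\Phi(\xi)\le\ip{q+p}z+\ip p{x-z}$ and $\psi(x)\le\|p\|(1+\|x\|)/\beta$, which proves (ii).

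If $(u,p)\in\Z$, then $\F_g(u,-p)\le-\ip pu=-\sigma_{\So_f}(p)$ and $\psi(u)\le0$, so $\Gamma(u,u,-p,p)=0$. Conversely, let $\Gamma(\xi)=0$. Then $\xi=(u,u,-p,p)$, and $u\in\So_f$ by Minty's lemma. As $\Phi(\xi)\le0$, the inequalities $\sigma_{\So_f}(p)\ge\ip pu$ and $\F_g(u,-p)\ge-\ip pu$ are equalities. The first means that $p\in N_{\So_f}(u)$. The second means that $h(\cdot,u)\le0$ on $\K$, where $h(x,y)=g(x,y)+\ip p{y-x}$. Minty's lemma gives $-p\in A^g(u)$.
\end{proof}

The set of all multipliers is convex, so it has at most one element $p_*$ of least norm. We set
\[
\So_*=\{u:(u,p_*)\in\Z\},
\]
and $\So_*=\emptyset$ if there is no such element. Suppose $\Z\ne\emptyset$. Then $\So_*\neq\emptyset$ if $\So$ is bounded, by weak compactness. If $g(x,y)=\varphi(y)-\varphi(x)$, all solutions have the same multipliers, so $\So_*=\So$.

When $\So_*\ne\emptyset$, we define, with $\sup\emptyset=0$,
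\[
\omega(R,\varepsilon)=\sup\big\{[\ip{p_*}{q+p_*}]_+ :\ \xi=(x,z,q,p),\ \|\xi\|\le R,\ \Gamma(\xi)\le\varepsilon\big\}.
\]
This modulus depends only on the problem. It is finite and nondecreasing in each variable.

\begin{lemma}\label{mod}
For every $R>0$, $\omega(R,\varepsilon)\to0$ as $\varepsilon\downarrow0$.
\end{lemma}
\begin{proof}
Otherwise, weak compactness and Lemma \ref{gap}(i) give a multiplier $p$ with $\ip{p_*}{p_*-p}>0$. This is impossible, because $p_*$ has least norm on the segment $[p_*,p]$.
\end{proof}

\subsection{Assumptions}
Throughout, $\So\ne\emptyset$ and every $u\in\So$ has a multiplier. The latter property follows from the qualification condition of \cite{BMRT}, namely that $\R_+(\K-\So_f)$ is a closed subspace. The hypotheses on the parameters are:
\begin{itemize}
\item[(H1)] $\{\alpha_n\}$ is nondecreasing and contained in $[0,\alpha]$, where $\alpha<\sqrt5-2$.
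\item[(H2)] $\{\lambda_n\}$ is nonincreasing, $\lambda_n\to0$, $\tau_n:=\sum_{k=1}^n\lambda_k^2\to+\infty$, and $\liminf_n\lambda_n\beta_n>0$.
\item[(H3)] Either $\sum_n\lambda_n\dist(x_{n+1},\So_f)<+\infty$, or the geometric condition of \cite{BMRT} holds:
\begin{equation}\label{fitz}
\sum_{n\ge1}\lambda_n\beta_n\Big[\F_f\Big(u,\frac{2p}{\beta_n}\Big)-\sigma_{\So_f}\Big(\frac{2p}{\beta_n}\Big)\Big]<+\infty,\quad\forall u\in\So_f,\ \forall p\in N_{\So_f}(u).
\end{equation}
\end{itemize}
The letter $C$ denotes positive constants that are independent of the iteration indices and may change from line to line.

\section{The main results}
\subsection{Weak convergence analysis}
Let $\{x_n\}$ be generated by \eqref{algo}, and set
\[
q_n=\frac{y_n-z_{n+1}}{\lambda_n}\in A^g(z_{n+1}),\qquad
p_n=\frac{z_{n+1}-x_{n+1}}{\lambda_n}\in\beta_nA^f(x_{n+1}),\qquad
\xi_n=(x_{n+1},z_{n+1},q_n,p_n).
\]
Under (H1), fix $\bar\alpha\in\,]\alpha,\sqrt5-2[$. Then $\kappa:=\bar\alpha(1+\bar\alpha)/(1-\bar\alpha)^2<\frac12$, and we put $c=1-2\kappa$. We use an energy of the type introduced by Alvarez and Attouch \cite{AA}:
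\[
E_n(u)=Q_{\alpha_n}(x_n-u,x_{n-1}-u),\qquad Q_\theta(x,x')=\|x\|^2-\theta\|x'\|^2+\kappa(1-\theta)\|x-x'\|^2.
\]
By Lemma \ref{Q}, $E_n(u)$ lies between two fixed positive multiples of $\|x_n-u\|^2+\|x_{n-1}-u\|^2$, and
\begin{equation}\label{inert}
E_{n+1}(u)-E_n(u)\le\|x_{n+1}-u\|^2-\|y_n-u\|^2+\kappa\|x_{n+1}-y_n\|^2,\quad\forall u\in\Hi.
\end{equation}
For $(u,p)\in\Z$, let
\[
D_n(p)=\|q_n+p\|^2+\|p_n-p\|^2,\qquad e_n=\lambda_n[\ip{p-p_n}{x_{n+1}-u}]_+.
\]
We abbreviate $D_n(p_*)$ to $D_n$.

\begin{lemma}\label{energy}
Assume (H1) and let $(u,p)\in\Z$. For all $n\geq1$,
\begin{align}
E_{n+1}(u)+c\lambda_n^2D_n(p)&\le E_n(u)+2\lambda_n^2\ip p{q_n+p}+2e_n,\label{fine}\\
E_{n+1}(u)+\tfrac c2\lambda_n^2D_n(p)&\le E_n(u)+\tfrac2c\lambda_n^2\|p\|^2+2e_n.\label{crude}
\end{align}
Moreover, $e_n\le\lambda_n\|p\|\dist(x_{n+1},\So_f)$, and (H3) implies $\sum e_n<+\infty$.
\end{lemma}
\begin{proof}
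Monotonicity gives $\ip{q_n+p}{z_{n+1}-u}\ge0$. Since $y_n-x_{n+1}=\lambda_n(q_n+p)+\lambda_n(p_n-p)$ and $x_{n+1}=z_{n+1}-\lambda_np_n$, we get
\[
\ip{y_n-x_{n+1}}{x_{n+1}-u}\ge-\lambda_n^2\ip{q_n+p}{p_n}-e_n.
\]
Therefore
\begin{align*}
\|y_n-u\|^2-\|x_{n+1}-u\|^2&\ge\lambda_n^2\big(\|q_n+p_n\|^2-2\ip{q_n+p}{p_n}\big)-2e_n\\
&=\lambda_n^2\big(D_n(p)-2\ip p{q_n+p}\big)-2e_n.
\end{align*}
Together with \eqref{inert} and $\|x_{n+1}-y_n\|^2\le2\lambda_n^2D_n(p)$, this gives \eqref{fine}. Young's inequality then gives \eqref{crude}.

By \eqref{point}, $\ip{p_n}{x_{n+1}-u}\ge0$. Since $p\in N_{\So_f}(u)$, we have $\ip p{x_{n+1}-u}\le\|p\|\dist(x_{n+1},\So_f)$, and the bound on $e_n$ follows. Finally,
\[
\ip{p-p_n}{x_{n+1}-u}\le\ip p{x_{n+1}-u}+\beta_nf(x_{n+1},u)\le\beta_n\big[\F_f(u,p/\beta_n)-\sigma_{\So_f}(p/\beta_n)\big].
\]
The right-hand side is nonnegative, so \eqref{fitz}, applied to $p/2$, also implies $\sum e_n<+\infty$.
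\end{proof}

Estimate \eqref{crude} is of the usual kind, and its error is not summable under (H2). The advantage of \eqref{fine} is that its error is affine in $q_n$, so it can be averaged. This is the key step.

\begin{lemma}\label{aver}
Assume (H1)--(H3) and let $(u,p)\in\Z$. Let $I=\{m,\dots,m'-1\}$ satisfy $h:=\sum_{n\in I}\lambda_n^2\le1$, and set
\[
M=1+E_m(u),\qquad \hat\xi=(\hat x,\hat z,\hat q,\hat p)=\sum_{n\in I}\lambda_n^2\xi_n+(1-h)(u,u,-p,p).
\]
Then $\|\hat\xi\|\le C\sqrt M$ and $\Gamma(\hat\xi)\le CM\lambda_m$, with $C$ independent of $I$, and
\begin{equation}\label{block}
E_{m'}(u)+c\sum_{n\in I}\lambda_n^2D_n(p)\le E_m(u)+2\ip p{\hat q+p}+2\sum_{n\in I}e_n.
\end{equation}
\end{lemma}
\begin{proof}
Summing \eqref{fine} gives \eqref{block}. Summing \eqref{crude} gives $\|x_n\|\le C\sqrt M$ for $m-1\le n\le m'$, and $\sum_I\lambda_n^2D_n(p)\le CM$. By the Cauchy--Schwarz inequality,
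\[
\sum_{n\in I}\lambda_n^2(\|q_n\|+\|p_n\|)\le C\sqrt M.
\]
Hence $\|\hat z-\hat x\|\le\sum_I\lambda_n^3\|p_n\|\le C\lambda_m\sqrt M$ and $\|\hat\xi\|\le C\sqrt M$. Next,
\[
\hat q+\hat p=\sum_{n\in I}\lambda_n(x_n-x_{n+1})+\sum_{n\in I}\lambda_n\alpha_n(x_n-x_{n-1}).
\]
On $I$, the sequences $\{\lambda_n\}$ and $\{\lambda_n\alpha_n\}$ are bounded by $\lambda_m$ and have total variation at most $2\lambda_m$. Summation by parts yields $\|\hat q+\hat p\|\le C\lambda_m\sqrt M$.

The convex functions $\psi$ and $\Phi$ are nonpositive at $u$ and at $(u,u,-p,p)$, respectively. Since $1/\beta_n\le C\lambda_n$, \eqref{point} gives
\[
\psi(\hat x)\le\sum_{n\in I}\lambda_n^2\,\frac{\|p_n\|(1+\|x_{n+1}\|)}{\beta_n}\le CM\lambda_m.
\]
Finally, \eqref{point}, the inequality $\kappa\le\frac12$ and \eqref{inert} at the origin give
\begin{align*}
2\lambda_n\Phi(\xi_n)&\le2\ip{y_n-z_{n+1}}{z_{n+1}}+2\ip{z_{n+1}-x_{n+1}}{x_{n+1}}\\
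&=\|y_n\|^2-\|x_{n+1}\|^2-\|y_n-z_{n+1}\|^2-\|z_{n+1}-x_{n+1}\|^2\le E_n(0)-E_{n+1}(0).
\end{align*}
As $\{\lambda_n\}$ is nonincreasing and $E_n(0)\ge0$,
\[
2\Phi(\hat\xi)\le\sum_{n\in I}\lambda_n\big(E_n(0)-E_{n+1}(0)\big)\le\lambda_mE_m(0)\le CM\lambda_m.\qedhere
\]
\end{proof}

Under (H2), we fix integers $2\le n_0<n_1<\cdots$ such that the blocks $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfy $\frac12\le\sum_{n\in I_k}\lambda_n^2\le1$. We also note that the identity $x_{n+1}-x_n=\alpha_n(x_n-x_{n-1})-\lambda_n(q_n+p_n)$ implies
\begin{equation}\label{incr}
\|x_{n+1}-x_n\|^2\le\alpha\|x_n-x_{n-1}\|^2+\tfrac{2}{1-\alpha}\lambda_n^2D_n(p).
\end{equation}
Square summability of the steps will be replaced by the condition
\begin{equation}\label{W}
\sum_{n\ge1}\lambda_n^2\,\omega(\tau_n,\tau_n^2\lambda_n)<+\infty.
\end{equation}

\begin{corollary}\label{sum}
Assume (H1)--(H3), $\So_*\ne\emptyset$ and \eqref{W}. Then
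\begin{itemize}
\item[(i)] $\sum\lambda_n^2D_n<+\infty$ and $\sum\|x_{n+1}-x_n\|^2<+\infty$;
\item[(ii)] $\lim_n\|x_n-u\|$ exists for every $u\in\So_*$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $u\in\So_*$. By \eqref{crude}, $1+E_m(u)\le C\tau_m$. Apply Lemma \ref{aver} to $(u,p_*)$ and an interval $I\subseteq I_k$. For every $n\in I_{k-1}$ we have $\tau_m\le\tau_n+2$ and $\lambda_m\le\lambda_n$. So, for large $k$, $\|\hat\xi\|\le\tau_n$ and $\Gamma(\hat\xi)\le\tau_n^2\lambda_n$. Consequently
\[
\ip{p_*}{\hat q+p_*}\le\omega_k:=\min_{n\in I_{k-1}}\omega(\tau_n,\tau_n^2\lambda_n)\le2\sum_{n\in I_{k-1}}\lambda_n^2\,\omega(\tau_n,\tau_n^2\lambda_n),
\]
and $\sum\omega_k<+\infty$. Cutting an arbitrary interval along the blocks, we deduce from \eqref{block} that, for large $k$ and $n_k\le m<m'$,
\[
E_{m'}(u)+c\sum_{m\le n<m'}\lambda_n^2D_n\le E_m(u)+2\sum_{j\ge k}\omega_j+2\sum_{n\ge m}e_n.
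\]
Thus $E_n(u)$ converges, $\{x_n\}$ is bounded and $\sum\lambda_n^2D_n<+\infty$. Now \eqref{incr} completes (i). With $\alpha_\infty=\lim_n\alpha_n$, it follows that
\begin{equation}\label{asym}
E_n(v)=(1-\alpha_\infty)\|x_n-v\|^2+o(1),\quad\forall v\in\Hi,
\end{equation}
which gives (ii).
\end{proof}

In infinite dimension we also have to control the velocity. Put
\[
w_n=\frac{x_{n+1}-x_n}{\lambda_n},\qquad V_n=\|w_n\|^2+\|w_{n-1}\|^2,\qquad \eta_n=\frac{\lambda_{n-1}}{\lambda_n}-1,\qquad\theta_n=\alpha_n(1+\eta_n),
\]
so that
\begin{equation}\label{res}
q_n+p_n=\theta_nw_{n-1}-w_n.
\end{equation}
For the proximal point method, $\|w_n\|$ is nonincreasing \cite{BL}. The next lemma is a substitute for that property.

\begin{lemma}\label{vel}
Assume (H1), and let $\{\eta_n\}$ be nonincreasing with limit $0$. Set
\[
r_n=\eta_n^2\|p_{n-1}\|^2+[\ip{p_{n-1}-p_n}{w_n}]_+.
\]
Then $V_N\le C\big(V_m+\sum_{m<n\le N}r_n\big)$ for all large $m$ and all $N\ge m$.
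\end{lemma}
\begin{proof}
Write $\Delta q=q_n-q_{n-1}$, $\Delta p=p_n-p_{n-1}$ and $Y=w_n+\Delta q+\Delta p$. Since $z_{n+1}-z_n=\lambda_n(w_n+\Delta p-\eta_np_{n-1})$, the monotonicity of $A^g$ gives
\[
2\ip{\Delta q}{w_n+\Delta p}\ge2\eta_n\ip{\Delta q}{p_{n-1}}\ge-c\|\Delta q\|^2-c^{-1}\eta_n^2\|p_{n-1}\|^2.
\]
As $1-c=2\kappa$, we obtain
\begin{equation}\label{Y}
\begin{split}
\|Y\|^2&=\|w_n\|^2+\|\Delta q\|^2+\|\Delta p\|^2+2\ip{\Delta q}{w_n+\Delta p}+2\ip{\Delta p}{w_n}\\
&\ge\|w_n\|^2+\kappa\|Y-w_n\|^2-Cr_n.
\end{split}
\end{equation}
Let $\chi_n=\theta_n-\theta_{n-1}$. Then $\sum|\chi_n|<+\infty$, because $\{\theta_n\}$ is a product of two bounded monotone sequences. Also, $\theta_n\le\bar\alpha$ for large $n$. By \eqref{res},
\[
Y=w_{n-1}+\theta_n(w_{n-1}-w_{n-2})+\chi_nw_{n-2}.
\]
Removing the last term of $Y$ changes each side of \eqref{Y} by at most $C|\chi_n|(V_n+V_{n-1})$. By Lemma \ref{Q}, the quantity $W_n=Q_{\theta_n}(w_n,w_{n-1})$ is comparable to $V_n$ and satisfies, for large $n$,
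\[
W_n\le W_{n-1}+C|\chi_n|(W_n+W_{n-1})+Cr_n.
\]
The product of the factors $(1+C|\chi_n|)/(1-C|\chi_n|)$ over large $n$ converges, so iteration proves the lemma.
\end{proof}

\begin{lemma}\label{cluster}
Assume (H1)--(H3), and let $\{x_n\}$ be bounded.
\begin{itemize}
\item[(i)] If $\So_*\ne\emptyset$, $m_j\to+\infty$ and $D_{m_j}\to0$, then all weak cluster points of $\{x_{m_j+1}\}$ lie in $\So_*$.
\item[(ii)] If $\{\eta_n\}$ is bounded and $w_n\to0$, then all weak cluster points of $\{x_n\}$ lie in $\So$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $q_{m_j}\to-p_*$, $p_{m_j}\to p_*$ and $\beta_{m_j}\to+\infty$. By Lemma \ref{gap}(ii), $\Gamma(\xi_{m_j})\to0$, and Lemma \ref{gap}(i) concludes.

(ii) Fix $(u,p)\in\Z$. Since $x_{n+1}-x_n\to0$, we have $E_n(u)-E_{n+1}(u)\to0$. Then \eqref{crude} gives $z_{n+1}-x_{n+1}=\lambda_np_n\to0$, and hence $p_n/\beta_n\to0$. By \eqref{point} and Minty's lemma, any weak cluster point $v$ lies in $\So_f$. For $y\in\So_f$, we have $\ip{p_n}{z_{n+1}-y}=\lambda_n\|p_n\|^2+\ip{p_n}{x_{n+1}-y}\ge0$. Therefore, by \eqref{res},
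\[
g(y,z_{n+1})\le\ip{q_n}{z_{n+1}-y}\le\ip{q_n+p_n}{z_{n+1}-y}\to0.
\]
Thus $g(\cdot,v)\le0$ on $\So_f$, and $v\in\So$ by Minty's lemma.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{weak}
Assume (H1)--(H3), $\So_*\ne\emptyset$ and \eqref{W}. If $\Hi$ is infinite dimensional, assume also that $\{\eta_n\}$ is nonincreasing, that $\eta_n=O(\lambda_n)$, and that one of the following holds:
\[
\text{\rm(a)}\ \ \beta_n/\beta_{n-1}=1+O(\lambda_n^2);\qquad\qquad\text{\rm(b)}\ \ \dist(x_{n+1},\So_f)=O(\lambda_n^3).
\]
Then the sequence $\{x_n\}$ generated by \textbf{(IPSA)} converges weakly to a point of $\So_*$.
\end{theorem}
\begin{proof}
\textbf{Step 1: The candidate limit.} Corollary \ref{sum}(i) and (H2) give $\liminf_nD_n=0$. By Lemma \ref{cluster}(i), Corollary \ref{sum}(ii) and Opial's argument, $\{x_n\}$ has exactly one weak cluster point $\bar x$ in $\So_*$. Since $x_{n+1}-x_n\to0$,
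\begin{equation}\label{good}
m_j\to+\infty\ \text{ and }\ D_{m_j}\to0\quad\Longrightarrow\quad x_{m_j}\rightharpoonup\bar x.
\end{equation}
In finite dimension this forces $\lim_n\|x_n-\bar x\|=0$, and we are done.

\textbf{Step 2: The velocity tends to zero.} In case (a), the monotonicity of $A^f$ gives
\begin{equation}\label{casea}
\ip{p_{n-1}-p_n}{w_n}\le|1-\beta_n/\beta_{n-1}|\,\|p_{n-1}\|\,\|w_n\|.
\end{equation}
In case (b), the last inequality of \eqref{point} gives
\[
\lambda_n\ip{p_{n-1}-p_n}{w_n}\le\|p_{n-1}\|\dist(x_{n+1},\So_f)+\|p_n\|\dist(x_n,\So_f).
\]
In both cases $r_n\le C\lambda_n^2(1+D_n+D_{n-1}+V_n)$. By Corollary \ref{sum}(i), $\sum\lambda_n^2(D_n+D_{n-1}+V_n)<+\infty$.

We conclude by an argument familiar from subgradient methods \cite{AIS}. Given $\delta>0$, let $\mathcal N=\{n:V_n>\delta\}$. Then $\sum_{\mathcal N}\lambda_n^2<+\infty$. Hence $\sum_{\mathcal N}r_n<+\infty$, and the complement of $\mathcal N$ is infinite. Apply Lemma \ref{vel}, taking for $m$ the largest index outside $\mathcal N$ with $m\le N$. This gives $\limsup_NV_N\le C\delta$. Thus $w_n\to0$.

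\textbf{Step 3: There is no other cluster point.} Let $x_{k_j}\rightharpoonup u$. By Lemma \ref{cluster}(ii), $u\in\So$, so $u$ has a multiplier $p$. Put $t_j=1/j+\sum_{n\ge k_j}\lambda_n^2D_n$, and let $m_j$ be the first index $n\ge k_j$ with $D_n\le\sqrt{t_j}$. Then
\[
\sum_{k_j\le n<m_j}\lambda_n^2\le\sqrt{t_j}\to0,
\]
and $x_{m_j}\rightharpoonup\bar x$ by \eqref{good}. Summing \eqref{crude} for the pair $(u,p)$ and using \eqref{asym}, we get
\[
\|x_{m_j}-u\|^2\le\|x_{k_j}-u\|^2+o(1).
\]
The function $\ell(x)=\|x-u\|^2-\|x-\bar x\|^2$ is affine and continuous, and $\|x_n-\bar x\|$ converges. Hence $\ell(\bar x)\le\ell(u)$, that is, $\|\bar x-u\|^2\le-\|\bar x-u\|^2$. So $u=\bar x$.
\end{proof}

\begin{remark}
The choice $\lambda_n=n^{-1/2}$, $\beta_n=n^b$ with $b\ge\frac12$ satisfies (H2), (a) and the conditions on $\eta_n$. It satisfies \eqref{W} under any H\"older estimate $\omega(R,\varepsilon)\le CR^N\varepsilon^\gamma$ with $\gamma>0$. If $f$ and $g$ have a common equilibrium on $\K$, then $p_*=0$ and $\omega\equiv0$.
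\end{remark}

No estimate on $\omega$ is needed for suitable parameters to exist.

\begin{corollary}\label{exist}
Let $\So_*\ne\emptyset$; for instance, let $\So$ be bounded. There is a decreasing sequence $\{\lambda_n\}\notin\ell^2$, with $\lambda_n\le n^{-1/2}$ and depending only on the problem, that has the following property. Under (H1), \textbf{(IPSA)} converges weakly to a point of $\So_*$ whenever
\[
\lambda_n\beta_n\ge1\quad\text{and}\quad\dist(x_{n+1},\So_f)\le\lambda_n^3,\qquad\forall n\ge1.
\]
At each iteration, these two inequalities hold for all sufficiently large $\beta_n$.
\end{corollary}
\begin{proof}
By Lemma \ref{mod}, there is a nondecreasing sequence $1\le\rho_n\to+\infty$ such that
\[
\delta_n:=\omega(\rho_n,\rho_n^2n^{-1/2})+1/\rho_n\to0.
\]
Since $1\le\varepsilon\sum_nn^{-1-\varepsilon}\le1+\varepsilon$, we have $\varepsilon\sum_nn^{-1-\varepsilon}\delta_n\to0$ as $\varepsilon\downarrow0$. Choose $\varepsilon_k\in\,]0,2^{-k}]$ for which this quantity is at most $2^{-k}$, and define
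\[
\lambda_n^2=\sum_{k\ge1}\varepsilon_kn^{-1-\varepsilon_k}.
\]
Then $\{\lambda_n\}$ decreases, $\lambda_n^2\le1/n$, $\sum\lambda_n^2=+\infty$ and $\sum\lambda_n^2\delta_n\le1$. The last inequality gives $\tau_n\le\rho_n$, and then \eqref{W}. A sum of log-convex sequences is log-convex, so $\{\eta_n\}$ is nonincreasing. As $n\lambda_n$ is nondecreasing, $\eta_n\le1/(n-1)\le2\lambda_n/\lambda_1$. Finally, $\sum\lambda_n^4<+\infty$ gives (H3). So Theorem \ref{weak}(b) applies.

The last assertion is the classical fact that $v_\mu=J^f_\mu(z)$ tends to the projection $v$ of $z$ onto $\So_f$ as $\mu\to+\infty$. Indeed, \eqref{point} gives $\|z-v_\mu\|^2+\|v_\mu-v\|^2\le\|z-v\|^2$ and shows that the weak cluster points of $v_\mu$ lie in $\So_f$. Hence $\liminf\|z-v_\mu\|\ge\|z-v\|$, and $v_\mu\to v$.
\end{proof}

The next result shows that $\So_*\ne\emptyset$ is necessary. It also describes what remains true without \eqref{W}.

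\begin{theorem}\label{bounded}
Assume (H1)--(H3), and let $\{x_n\}$ be bounded, as it is when $\K$ is bounded. Then:
\begin{itemize}
\item[(i)] $\So_*\ne\emptyset$;
\item[(ii)] if $\Hi$ is finite dimensional, $\dist(x_n,\So_*)\to0$;
\item[(iii)] if $\{\eta_n\}$ is nonincreasing, $\eta_n=o(\lambda_n)$ and $\beta_n/\beta_{n-1}=1+o(\lambda_n^2)$, all weak cluster points of $\{x_n\}$ lie in $\So$.
\end{itemize}
In cases (ii) and (iii), if $\mathbf{(BEP)}$ has a unique solution, then $\{x_n\}$ converges weakly to it.
\end{theorem}
\begin{proof}
(i) Take $R\ge\sup_n\|x_n\|$ so large that $\Z_R=\{(u,p)\in\Z:\|u\|\le R\}$ is nonempty. By weak compactness, some $(u,p)$ minimizes $\|p\|$ on $\Z_R$. In Lemma \ref{aver}, the averages $\hat\xi$ over intervals $I\subseteq I_k$ are now uniformly bounded, $\|\hat x\|\le R$, and $\Gamma(\hat\xi)\le C\lambda_{n_k}$. As $k\to+\infty$, their weak cluster points have the form $(u',u',-p',p')$ with $(u',p')\in\Z_R$, and $\ip p{p-p'}\le0$ by minimality. So \eqref{block} provides $\varepsilon_k\to0$ such that
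\begin{equation}\label{small}
E_{m'}(u)+c\sum_{m\le n<m'}\lambda_n^2D_n(p)\le E_m(u)+\varepsilon_k,\qquad n_k\le m\le m'\le n_{k+1}.
\end{equation}
Summation gives $\sum_{n<n_k}\lambda_n^2\|p_n-p\|^2=o(k)$, whereas $\sum_{n<n_k}\lambda_n^2\ge k/2$. At most one vector $p$ has this property. Hence $p$ does not depend on $R$, so it has least norm among all multipliers. This proves (i). It also shows that \eqref{small} holds for every $u\in\So_*$, with $p=p_*$ and with $\varepsilon_k$ depending on $u$.

To prepare (ii) and (iii), fix an integer $L\ge1$. For large $N$, say $N\in I_k$, let $J=\{n_{k-L},\dots,N\}$. Then $L/2\le\sum_J\lambda_n^2\le L+1$. By \eqref{small} and \eqref{incr}, there is $C_0$ independent of $L$ such that, for all large $N$,
\[
\sum_{n\in J}\lambda_n^2(D_n+V_n)\le C_0.
\]
So there is $m=m(N)\in J$ with $D_m+V_m\le2C_0/L$.

(ii) Let $\delta>0$. By Lemma \ref{cluster}(i), we can choose $L$ so that $n\ge L$ and $D_n\le2C_0/L$ imply $\dist(x_{n+1},\So_*)\le\delta$. Let $x_N\to v$ along a subsequence. Extracting again, we may suppose that $x_{m(N)}\to v'$. Since $V_{m(N)}$ is bounded, $x_{m(N)\pm1}\to v'$ too. Thus some $u\in\So_*$ satisfies $\|u-v'\|\le\delta$. Applying \eqref{small} on at most $L+1$ blocks gives $E_N(u)\le E_{m(N)}(u)+o(1)$. Hence $\|v-u\|\le C\delta$, where $C$ depends only on $\bar\alpha$. As $\delta$ and the cluster point $v$ are arbitrary, (ii) follows.

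(iii) By \eqref{casea}, $r_n\le o(\lambda_n^2)(1+D_{n-1}+V_n)$. So $\sum_{m(N)<n\le N}r_n\to0$ for fixed $L$, and Lemma \ref{vel} gives $\limsup_NV_N\le2CC_0/L$. Thus $w_n\to0$, and Lemma \ref{cluster}(ii) applies.
\end{proof}

\begin{remark}
Hypothesis (H2) and the conditions in (iii) hold for $\lambda_n=n^{-a}$ and $\beta_n=n^b$, whenever $0<a<\frac12$ and $b\ge a$.
\end{remark}

\subsection{Strong convergence for semialgebraic bifunctions}
A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is. For such data, the parameters can be chosen with no knowledge of the problem.

\begin{theorem}\label{sa}
Let $\Hi=\R^d$, let $\K$, $f$ and $g$ be semialgebraic, and let $\So_*\ne\emptyset$. Assume (H1), (H2) and
\[
\{\lambda_n\}\in\ell^r\quad\text{for every } r>2.
\]
Then $\{x_n\}$ converges to a point of $\So_*$ in each of the following cases:
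\begin{itemize}
\item[(i)] the geometric condition \eqref{fitz} holds;
\item[(ii)] $\lambda_n\beta_n\ge n^b$ for large $n$, where $b$ is a constant depending only on $\K$ and $f$.
\end{itemize}
In particular, $\lambda_n=n^{-1/2}$ and $\beta_n=n^{\ln n}$ give convergence on all these problems.
\end{theorem}
\begin{proof}
By the Tarski--Seidenberg theorem \cite[Section 2.2]{BCR}, sets defined by first-order formulas in semialgebraic data are semialgebraic. So $\omega$ is semialgebraic. Lemmas \ref{mod} and \ref{growth} give $N\geq1$ such that $\omega(R,R^{-N})\le1/R$ for large $R$.

Since $\{\lambda_n\}$ is nonincreasing, $n\lambda_n^r$ is bounded for each $r>2$. Hence $\lambda_n=O(n^{-1/3})$, and $\tau_n=O(n^\delta)$ for every $\delta>0$. With $R_n=\lambda_n^{-1/(2N)}$, we get $\tau_n\le R_n$ and $\tau_n^2\lambda_n\le R_n^{-N}$ for large $n$. The general term of \eqref{W} is then at most $\lambda_n^{2+1/(2N)}$, so \eqref{W} holds. Case (i) follows from Theorem \ref{weak}.

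In case (ii) it remains to check (H3). The semialgebraic function
\[
\vartheta(R,\varepsilon)=\sup\{\dist(x,\So_f):x\in\K,\ \|x\|\le R,\ \psi(x)\le\varepsilon\}
\]
tends to $0$ with $\varepsilon$, by compactness and Minty's lemma. Let $N'$ be the exponent given for it by Lemma \ref{growth}, and set $b=2N'+3$.

Fix $(u,p)\in\Z$. Lemma \ref{energy} gives $e_n\le C\sqrt{E_{n+1}(u)}$, and then \eqref{crude} gives $\sqrt{E_{n+1}(u)}\le\sqrt{E_n(u)}+C$. Thus $\|x_n\|=O(n)$. Since $u=J^g_{\lambda_n}(u-\lambda_np)$, nonexpansiveness gives $\|z_{n+1}\|=O(n)$. By \eqref{point},
\[
\psi(x_{n+1})\le\frac{\|z_{n+1}-x_{n+1}\|(1+\|x_{n+1}\|)}{\lambda_n\beta_n}=O(n^{-2N'-1}).
\]
So $\dist(x_{n+1},\So_f)\le\vartheta(n^2,n^{-2N'})\le n^{-2}$ for large $n$, and (H3) holds.
\end{proof}

\subsection{Weak convergence without a multiplier of least norm}
When $\So_*=\emptyset$, Theorem \ref{bounded} rules out convergence under (H1)--(H3). The difficulty disappears if a reflection is inserted between the two resolvents. Given $\lambda>0$ and $s_0,s_1\in\Hi$, set
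\begin{equation}\label{refl}
\left\{\begin{array}{ll}
y_n=s_n+\alpha_n(s_n-s_{n-1}),& z_{n+1}=J^g_\lambda(y_n),\\[1mm]
x_{n+1}=J^{\beta_nf}_\lambda(2z_{n+1}-y_n),\quad& s_{n+1}=y_n+x_{n+1}-z_{n+1}.
\end{array}\right.
\end{equation}
This is a penalized form of the inertial Douglas--Rachford method \cite{BCHe}; see \cite{Br} for Douglas--Rachford splitting of bifunctions. Our proof adapts the argument of Svaiter \cite{Sv} to a varying penalty.

\begin{theorem}\label{dr}
Let $\{\alpha_n\}\subseteq[0,\alpha]$ be nondecreasing, with $\alpha<\frac13$. Assume that $\beta_n\to+\infty$ and that \eqref{fitz} holds with $\lambda_n\equiv\lambda$. Then the sequence $\{x_n\}$ generated by \eqref{refl} converges weakly to a point of $\So$.
\end{theorem}
\begin{proof}
Put $q_n=(y_n-z_{n+1})/\lambda\in A^g(z_{n+1})$ and $p_n=(2z_{n+1}-y_n-x_{n+1})/\lambda\in\beta_nA^f(x_{n+1})$. Then
\[
y_n-s_{n+1}=z_{n+1}-x_{n+1}=\lambda(q_n+p_n),\qquad s_{n+1}=x_{n+1}+\lambda q_n.
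\]
Let $(u,p)\in\Z$ and $s=u-\lambda p$, and define $\xi_n$ and $e_n$ as before. The last part of the proof of Lemma \ref{energy} gives $\sum e_n<+\infty$. Moreover,
\[
\ip{y_n-s_{n+1}}{s_{n+1}-s}=\lambda\ip{q_n+p}{z_{n+1}-u}+\lambda\ip{p_n-p}{x_{n+1}-u}\ge-e_n.
\]
Apply Lemma \ref{Q} with $\bar\alpha\in\,]\alpha,\frac13[$, so that $\kappa<1$. The energy $G_n=Q_{\alpha_n}(s_n-s,s_{n-1}-s)$ satisfies
\[
G_{n+1}+(1-\kappa)\|y_n-s_{n+1}\|^2\le G_n+2e_n.
\]
Thus $G_n$ converges, $\{s_n\}$ is bounded and $y_n-s_{n+1}\to0$. It follows that $s_{n+1}-s_n\to0$, and hence that $\lim_n\|s_n-s\|$ exists.

Since $J^g_\lambda$ is nonexpansive, $\{\xi_n\}$ is bounded. By Lemma \ref{gap}, each of its weak cluster points is $(u,u,-p,p)$ for some $(u,p)\in\Z$. Then $u-\lambda p$ is a weak cluster point of $\{s_n\}$, and Opial's argument shows that it is uniquely determined. So is $u=J^g_\lambda(u-\lambda p)$.
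\end{proof}

\begin{remark}
Theorem \ref{dr} covers every problem satisfying the hypotheses of \cite[Theorem 3.3]{BMRT}. Indeed, the general term of \eqref{fitz} equals $\lambda_n\sup_{y\in\K}\{2\ip p{y-u}+\beta_nf(y,u)\}$, and this supremum is nonincreasing in $\beta_n$. Given parameters as in \cite{BMRT}, cut the indices into finite intervals on which $\sum\lambda_n\ge1$, and keep the largest $\beta_n$ of each interval. The resulting sequence tends to $+\infty$ and satisfies \eqref{fitz} with a constant step.
\end{remark}

\section{Examples}
The three examples below are semialgebraic and satisfy the standing assumptions of \cite{BMRT}. In each, $g(x,y)=\ip{Gx}{y-x}$ for a continuous monotone map $G$.

\begin{example}[Square summable steps]\label{ex1}
We adapt to \textbf{(IPSA)} the classical rotation example for the proximal point method. Let $\K=\R^2=\mathbb C$, $f=0$ and $Gx=ix$. Then $\So=\So_*=\{0\}$, and \eqref{fitz} holds trivially. Take $x_0=x_1=1$ and arbitrary parameters. With $t_n=x_{n-1}/x_n$, the iteration reads
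\[
(1+i\lambda_n)x_{n+1}=\zeta_nx_n,\qquad\zeta_n=1+\alpha_n(1-t_n).
\]
We claim that $x_n\ne0$, $\operatorname{Re}t_n\le1$ and $\operatorname{Im}t_n\ge0$ for all $n\ge1$. This is clear for $n=1$. If it holds at $n$, then $\operatorname{Re}\zeta_n\ge1$ and $\operatorname{Im}\zeta_n\le0$, so $1/\zeta_n=a+ib$ with $0<a\le1$ and $b\ge0$. Then $t_{n+1}=(a-\lambda_nb)+i(b+\lambda_na)$, which proves the claim. In particular $|\zeta_n|\ge1$, whence
\[
|x_n|^2\ge\prod_{k\ge1}(1+\lambda_k^2)^{-1}>0\quad\text{whenever }\{\lambda_k\}\in\ell^2.
\]
This disproves \cite[Theorem 3.3]{BMRT}. Under (H1) the iterates are bounded, by \eqref{crude}. So the condition $\{\lambda_n\}\notin\ell^2$ is necessary in Theorem \ref{bounded}(ii) as well.
\end{example}

In the next two examples, we assume (H1) and (H2). We take $\K=\Omega\times\R\subseteq\R^d$, and
\[
f(x,y)=\varphi(y^{(d)})-\varphi(x^{(d)}),\qquad\varphi(s)=\mu|s|+s^2,\qquad\mu=1/\inf_n\beta_n,
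\]
where $x^{(d)}$ is the last coordinate of $x$. Then $\So_f=\Omega\times\{0\}$. The bracket in \eqref{fitz} equals $\varphi^*(2p^{(d)}/\beta_n)$, where $\varphi^*$ is the Fenchel conjugate. It is finite and vanishes for large $n$, so \eqref{fitz} holds.

\begin{example}[Steps outside $\ell^r$ for some $r>2$]\label{ex2}
Choose a rational $\gamma\in\,]0,1]$ with $\sum\lambda_n^{2+\gamma}=+\infty$. Let $\Omega=\R_+$ and
\[
G=(\partial_tL,-\partial_sL),\qquad L(t,s)=s-t|s|^{1+\gamma}.
\]
The map $G$ is monotone, because $L$ is convex--concave on $\K$. On $\So_f$ it equals $(0,-1)$, so $p_*=(0,1)$ and $\So_*=\So=\So_f$. Start from $x_0=x_1=0$. By induction, $x_n=(t_n,0)$ and $z_{n+1}=(t_{n+1},s_n)$, where $t_{n+1}\ge t_n\ge0$, $0<s_n\le\lambda_n$, and
\[
t_{n+1}=t_n+\alpha_n(t_n-t_{n-1})+\lambda_ns_n^{1+\gamma},\qquad s_n+(1+\gamma)\lambda_nt_{n+1}s_n^\gamma=\lambda_n.
\]
Here the second resolvent sends $s_n$ to $0$, because $s_n\le\mu\lambda_n\beta_n$. If $\{t_n\}$ were bounded, then $s_n\ge\lambda_n/2$ and $t_{n+1}-t_n\ge\lambda_n^{2+\gamma}/4$ for large $n$, a contradiction. Hence $\|x_n\|\to+\infty$. In particular, \eqref{W} cannot be removed from Theorem \ref{weak}.
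\end{example}

\begin{example}[No multiplier of least norm]\label{ex3}
Let $\Omega=\{(t,t'):t>0,\ tt'\ge1\}$ and $G(t,t',s)=(s,0,-t)$. Then $\So=\So_f$. The vector $(0,0,t)$ is a multiplier at $(t,t',0)$, and every multiplier at that point has last coordinate $t>0$. So the infimum of the norms of the multipliers is $0$ and is not attained. By Theorem \ref{bounded}(i), every sequence generated by \textbf{(IPSA)} is unbounded.
\end{example}

Theorem \ref{sa}(i) and Examples \ref{ex1} and \ref{ex2} together give an exact description of the admissible steps.

\begin{corollary}
Assume (H1), let $\{\lambda_n\}$ be nonincreasing with limit $0$, and let $\liminf_n\lambda_n\beta_n>0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] \textbf{(IPSA)} converges to a solution, from all initial points, on every semialgebraic problem satisfying \eqref{fitz} and $\So_*\ne\emptyset$;
\item[(ii)] $\{\lambda_n\}\in\big(\bigcap_{r>2}\ell^r\big)\setminus\ell^2$.
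\end{itemize}
For $\lambda_n=n^{-a}$, they hold if and only if $a=\frac12$.
\end{corollary}

We do not know whether the bound $\sqrt5-2$ is optimal, or whether the extra hypotheses of Theorem \ref{weak} in infinite dimension can be dropped.

\appendix
\section{Auxiliary Results}
\begin{lemma}\label{Q}
Let $\bar\alpha\in\,]0,1[$ and $\kappa=\bar\alpha(1+\bar\alpha)/(1-\bar\alpha)^2$. There is $C\geq1$ such that, for $0\le\theta\le\theta'\le\bar\alpha$ and $x,x',x''\in\Hi$:
\begin{itemize}
\item[(i)] $C^{-1}(\|x\|^2+\|x'\|^2)\le Q_\theta(x,x')\le C(\|x\|^2+\|x'\|^2)$;
\item[(ii)] $0\le Q_\theta(x,x')-Q_{\theta'}(x,x')\le C(\theta'-\theta)(\|x\|^2+\|x'\|^2)$;
\item[(iii)] $Q_\theta(x'',x)-Q_\theta(x,x')\le\|x''\|^2-\|y\|^2+\kappa\|x''-y\|^2$, where $y=x+\theta(x-x')$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $\kappa(1-\theta)^2\ge\theta(1+\theta)$. With $v=x-x'$,
\[
Q_\theta(x,x')=(1-\theta)\|x\|^2+2\theta\ip xv+\big(\kappa(1-\theta)-\theta\big)\|v\|^2.
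\]
The matrix of coefficients has determinant $\kappa(1-\theta)^2-\theta$, which is positive on the compact interval $[0,\bar\alpha]$. This gives (i), and (ii) is immediate. For (iii), use
\begin{align*}
\|y\|^2&=(1+\theta)\|x\|^2-\theta\|x'\|^2+\theta(1+\theta)\|v\|^2,\\
\|x''-y\|^2&\ge(1-\theta)\|x''-x\|^2-\theta(1-\theta)\|v\|^2.
\end{align*}
They show that the right-hand side of (iii) exceeds the left-hand side by at least $[\kappa(1-\theta)^2-\theta(1+\theta)]\|v\|^2\ge0$.
\end{proof}

\begin{lemma}\label{growth}
Let $\vartheta:\,]0,+\infty[^2\to\R_+$ be semialgebraic and nondecreasing in its second variable. Suppose that $\vartheta(R,\varepsilon)\to0$ as $\varepsilon\downarrow0$, for each $R$. Then there is $N\ge1$ such that $\vartheta(R,R^{-N})\le1/R$ for large $R$.
\end{lemma}
\begin{proof}
The function $h(R)=\sup\{\varepsilon\in\,]0,1]:\vartheta(R,\varepsilon)\le1/R\}$ is positive and semialgebraic. A semialgebraic function of one variable is bounded by a power near $+\infty$ \cite[Proposition 2.6.1]{BCR}. Applied to $1/h$, this gives $N\geq1$ with $R^{-N}<h(R)$ for large $R$.
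\end{proof}

\begin{thebibliography}{99}
\bibitem{AIS} Ya.I. Alber, A.N. Iusem, M.V. Solodov, On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, \emph{Math. Program.} 81 (1998), 23--35.
\bibitem{AA} F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.
\bibitem{ACP} H. Attouch, M.-O. Czarnecki, J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, \emph{SIAM J. Optim.} 21 (2011), 149--173.
\bibitem{BMRT} A. Balhag, Z. Mazgouri, H. Riahi, M. Th\'era, An inertial proximal splitting algorithm for hierarchical bilevel equilibria in Hilbert spaces, arXiv:2502.20999.
\bibitem{BMT} A. Balhag, Z. Mazgouri, M. Th\'era, Weak and strong convergence of an inertial proximal method for solving bilevel monotone equilibrium problems, preprint, 2022.
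\bibitem{BB} S. Banert, R.I. Bo\c t, Backward penalty schemes for monotone inclusion problems, \emph{J. Optim. Theory Appl.} 166 (2015), 930--948.
\bibitem{BO} E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, \emph{Math. Student} 63 (1994), 123--145.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BCCH} R.I. Bo\c t, E. Chenchene, E.R. Csetnek, D.A. Hulett, Fast diagonal methods for hierarchical variational inequalities, arXiv:2612.45819.
\bibitem{BCH} R.I. Bo\c t, E. Chenchene, D.A. Hulett, Regularized extragradient method for structured bilevel optimization in continuous and discrete time, arXiv:2608.29181.
\bibitem{BCHe} R.I. Bo\c t, E.R. Csetnek, C. Hendrich, Inertial Douglas--Rachford splitting for monotone inclusion problems, \emph{Appl. Math. Comput.} 256 (2015), 472--487.
\bibitem{BL} H. Br\'ezis, P.-L. Lions, Produits infinis de r\'esolvantes, \emph{Israel J. Math.} 29 (1978), 329--345.
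\bibitem{Br} L.M. Brice\~no-Arias, A Douglas--Rachford splitting method for solving equilibrium problems, \emph{Nonlinear Anal.} 75 (2012), 6053--6059.
\bibitem{CR} Z. Chbani, H. Riahi, Weak and strong convergence of prox-penalization and splitting algorithms for bilevel equilibrium problems, \emph{Numer. Algebra Control Optim.} 3 (2013), 353--366.
\bibitem{CH} P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, \emph{J. Nonlinear Convex Anal.} 6 (2005), 117--136.
\bibitem{MRT} Z. Mazgouri, H. Riahi, M. Th\'era, Weak and strong convergence of a relaxed inertial proximal splitting algorithm for solving hierarchical equilibrium problems, arXiv:2509.23817.
\bibitem{Op} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.
\bibitem{Pa} G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, \emph{J. Math. Anal. Appl.} 72 (1979), 383--390.
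\bibitem{QSP} S. Qu, M. Staudigl, J. Peypouquet, Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization, arXiv:2607.09495.
\bibitem{Sv} B.F. Svaiter, On weak convergence of the Douglas--Rachford method, \emph{SIAM J. Control Optim.} 49 (2011), 280--287.
\end{thebibliography}
\end{document}
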